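# Deciding Probabilistic Bisimulation for Polynomial Population Systems with Simultaneous Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation can establish the anonymity of a randomized protocol for all numbers of participants at once. The regular proof rule developed for this purpose assumes bounded branching, and its proof search need not terminate. This paper gives a complete proof rule and a decision procedure for *polynomial population systems*. These are well-mixed populations of finite-state processes in which, during one step, a few processes interact and all the others independently move, split or vanish at random. Each process has finitely many possible outcomes. All weights are polynomials over $\mathbb Q$ in the state counts and in constant parameters, so there are no emptiness tests. The class contains population protocols, randomized broadcast, synchronous pull gossip, and branching processes with bounded offspring. We prove that it is decidable whether all pairs in a semilinear or regular set of admissible configurations are bisimilar. Every positive instance has a finite proof that couples the coins of the two sides in blocks of bounded size. The main step is a rigidity theorem, obtained by expanding population counts in a large prime base.

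## I. Introduction

Many correctness requirements for software say that two systems cannot be told apart. Bisimulation turns such a requirement into a condition on single steps. Its probabilistic version, due to Larsen and Skou [3], is well suited to privacy: if configurations that differ only in their secrets are bisimilar, then an observer learns nothing about those secrets.

For finite systems, bisimilarity is computed by partition refinement. A protocol, however, is meant to work for any number of participants, and bisimilarity is undecidable already for ordinary Petri nets [4]. Hong, Lin, Rümmer and Majumdar [1], [2] address parameterized systems by searching for bisimulations that finite automata can represent. Their method verifies several classical protocols, but it has two restrictions. The system must be bounded branching, which excludes a step in which every participant tosses a coin. The search may also diverge on a correct protocol, and they ask for a natural class of systems on which their learning algorithm is complete.

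This paper takes up the question behind that request: for which natural parameterized systems can a bisimulation proof always be found when the property holds? We show that this is so for well-mixed populations with polynomial weights, even when all processes toss coins simultaneously. The proofs we construct are algebraic rather than regular, so we make no claim about the learning algorithm of [1] itself.

As an illustration, consider an anonymous summation protocol in the style of the shuffle model [16]. Each of $n$ participants holds a secret $i\in\{0,1,2\}$ and writes down $i$ ones and $2-i$ zeros. In a single step, everybody flips each of their bits with probability $\theta$ and drops both bits into a common pool. The pool should reveal nothing beyond $n$ and the sum of the secrets. For $0<\theta<1$ this step has $2n+1$ outcomes. Nevertheless, there is a short proof: two participants with secrets $0$ and $2$ produce the same distribution of messages as two participants with secrets $1$ and $1$.

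It is not evident that such a local explanation must always exist. Hilbert's basis theorem shows that bisimilarity in our systems is determined by some finite tuple $F$ of polynomials. To certify a step, one must then show that $F(X)$ and $F(X')$ have the same law, where $X$ and $X'$ are sums of unboundedly many independent random vectors. For nonlinear $F$, the probabilities involved are sums over the integer solutions of polynomial equations, and one might expect arithmetic coincidences with no finite explanation. We prove that there are none.

*Contributions.* Firstly, we give a proof rule whose certificates consist of algebraic sets and finite couplings, and we prove it sound and complete for polynomial population systems (Theorem 6).

Secondly, we deduce that it is decidable whether all pairs in a given set are bisimilar (Theorem 7). The configurations must be admissible, meaning that their runs encounter only well-defined nonnegative weights. The set may be semilinear, regular, or any other set on which the vanishing of a polynomial is decidable.

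Thirdly, we prove the rigidity theorem on which completeness rests (Theorem 9). Its simplest case concerns i.i.d. sums of finitely supported vectors in $\mathbb N^d$ with rational probabilities. If polynomial statistics of two such sums agree in law for infinitely many sample sizes, then the summands can be coupled so that the statistics agree almost surely (Proposition 8).

Finally, we show that emptiness tests make the problem undecidable and that no primitive recursive algorithm exists (Proposition 14). We obtain no upper complexity bound.

## II. Preliminaries

### A. Weighted transition systems

As in [1], a *weighted transition system* (WTS) has a countable set of configurations, a set of actions, and transition weights $\delta(x,a,\tilde x)\ge 0$. We write $x\to_a\tilde x$ when the weight is nonzero. Weights may be probabilities or rates. In this paper there are finitely many actions, and each configuration has finitely many successors, with no uniform bound on their number.

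### B. Bisimulation equivalence

An equivalence relation on configurations is a *bisimulation* if any two related configurations send the same total weight to each class under each action. We write $x\sim x'$ if some bisimulation relates $x$ and $x'$. The relation $\sim$ is itself a bisimulation.

### C. Algebraic sets and formal random vectors

Polynomials have rational coefficients unless stated otherwise. An *algebraic set* is the set of common complex zeros of a family of polynomials. The words *closure*, *dense* and *irreducible* refer to the topology whose closed sets are the algebraic sets. We use the following facts [19].

- Every polynomial ideal is finitely generated.
- The closure of a set $\Omega$ has finitely many irreducible components, and $\Omega\cap W$ is dense in each component $W$.
- It is decidable whether a polynomial vanishes on a given algebraic set.

Let $\Psi(\eta)$ be a power series without constant term over a $\mathbb Q$-algebra. The *formal random vector* $X$ with *cumulant series* $\Psi$ is defined by its expectations
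$$\mathbb E[g(X)]:=\big(e^{\Psi(\partial)}g\big)(0)$$
for polynomials $g$, where $\partial$ is the vector of partial derivatives. This is a finite sum, and it is polynomial in the coefficients of $\Psi$.

If $\Psi=\log\sum_v p(v)e^{v\cdot\eta}$ with $p$ finitely supported and of total weight $1$, then $\mathbb E[g(X)]=\sum_v p(v)g(v)$. Independent formal vectors act on disjoint variables. Cumulant series add under independent sums, and $sX$ has cumulant series $\Psi(s\eta)$.

## III. Bisimulation in population systems

### A. Specifying population systems

A configuration is a pair $x=(c,\theta)\in\mathbb N^d\times\mathbb Q^q$. The entry $c_i$ counts the processes in local state $i$. The parameters $\theta$ never change.

**Definition 1.** A *polynomial population system* is a finite set of rules. A rule $r$ has

- an action and a weight $\rho_r\in\mathbb Q[c,\theta]$;
- vectors $\alpha_r,\beta_r\in\mathbb N^d$;
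- for each local state $i$, a finitely supported function $p_{r,i}:\mathbb N^d\to\mathbb Q[c,\theta]$ whose values sum to $1$.

The rule fires with weight $\rho_r(x)$ and replaces the processes $\alpha_r$ by $\beta_r$. At the same time, every other process in state $i$ is independently replaced by the multiset $v$ with probability $p_{r,i}(v;x)$.

For $\tau\in\mathbb N^d$, let $p_r^\tau$ be the convolution of $\tau_i$ copies of $p_{r,i}$ for all $i$. Let $\mathrm{Out}(r,\tau)$ be the finite set of the corresponding sums of support vectors.

A configuration $x$ is *proper* if each rule satisfies $\rho_r(x)\ge0$ and, whenever $\rho_r(x)>0$, we have $c\ge\alpha_r$ and $p_{r,i}(\cdot\,;x)\ge0$ for all $i$ with $c_i>\alpha_{r,i}$. For proper $x$, put
$$\delta\big(x,a,(y,\theta)\big):=\sum_r\rho_r(x)\,p_r^{\,c-\alpha_r}(y-\beta_r;x),$$
summing over the $a$-rules with $\rho_r(x)>0$. A configuration is *admissible* if it and all configurations reachable from it are proper. The admissible configurations form a WTS.

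**Example 2.** Let $n$ be the population size and $\mathbf e_i$ the $i$th unit vector. In each of the following models, the intended configurations are admissible by construction.

- *Population protocols* [12]. An interaction between states $i$ and $j$ has weight $\theta c_i(c_j-[i=j])$, where $\theta=1/(n(n-1))$. All other processes stay where they are. Mass-action reaction networks are similar.
- *Randomized broadcast* (cf. [14], [15]). A controller is a single process, whose state $s$ is tested by a factor $c_s$ in the weight. Each receiver moves according to a stochastic matrix determined by the rule.
- *Synchronous pull gossip* [13]. Every process samples a fixed number of processes with replacement and updates its state, possibly at random. The probabilities are polynomials in $\theta c$ with $\theta=1/n$. One entry of each $p_{r,i}$ is written as $1$ minus the others.
- *Multi-type branching processes* with bounded offspring. The $p_{r,i}$ are the offspring laws.

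Rules of different kinds may occur in one system, provided the configurations remain admissible.

We call a set $E$ of pairs of configurations *effective* if it comes with an algorithm deciding whether a polynomial vanishes on $E$. Suppose the parameters are rational functions of the counts with no poles on $E$, so that they can be eliminated by clearing denominators. If the pairs of counts form a semilinear set, then $E$ is effective by substituting its linear parametrizations. If they form a regular relation on binary encodings, then $E$ is effective as well. Indeed, weighted automata compute binary values, are closed under sums and pointwise products, and have decidable zeroness [21]. A parameter ranging freely over the rationals of an open interval can be treated as an indeterminate.

### B. Polynomial tests

Put $\varphi_{r,i}(\eta):=\sum_v p_{r,i}(v)e^{v\cdot\eta}$. Let $X_r$ be the formal vector with cumulant series
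$$\beta_r\cdot\eta+\sum_i(c_i-\alpha_{r,i})\log\varphi_{r,i}(\eta).$$
For $g\in\mathbb Q[c,\theta]$, define the polynomial
$$\langle a\rangle g:=\sum_{a\text{-rules }r}\rho_r\,\mathbb E[g(X_r,\theta)].\tag{1}$$
At a proper configuration $x$, its value is $\sum_{\tilde x}\delta(x,a,\tilde x)g(\tilde x)$.

The *tests* are the elements of the least $\mathbb Q$-algebra that contains $1$ and is closed under every $\langle a\rangle$. The next statement is the testing characterization of [3], [25] in our setting.

**Proposition 3.** *Two admissible configurations are bisimilar if and only if all tests agree on them.*

*Proof.* The polynomials that are constant on the classes of $\sim$ form an algebra closed under each $\langle a\rangle$, so they include the tests.

Conversely, consider the equivalence "all tests agree", and let $x,x'$ be equivalent. Their $a$-successors meet finitely many classes. By interpolation, there is a test $g$ equal to $1$ on any chosen one of these classes and to $0$ on the others. The equality $\langle a\rangle g(x)=\langle a\rangle g(x')$ is then the bisimulation condition for that class. ∎

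### C. Proof rules for bisimulation

For a pair $w=(x,x')$, write $m(w):=(c,c')$. We allow $w$ to have complex coordinates.

Let $\omega,\omega'$ be complex weight functions on finite sets $A,A'$. A set $S\subseteq A\times A'$ *matches* them if, in the bipartite graph with edge set $S$, every connected component has the same $\omega$-weight and $\omega'$-weight. Isolated vertices count as components. Equivalently, some complex function on $S$ has marginals $\omega$ and $\omega'$. To construct that function, repeatedly remove leaves from a spanning forest.

The idea of the proof rule is to divide the two populations into a fixed *base* and many copies of finitely many *blocks*. The outcomes of the base are matched first. Depending on them, the outcomes of each block are matched.

**Definition 4.** A *scheme* for an action $a$ consists of the following data.

1. A base $(b,b')\in\mathbb N^{2d}$ and finitely many blocks $(\tau_j,\tau_j')\in\mathbb N^{2d}$.
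2. A set $\Gamma$ of pairs of a left and a right base outcome. A left base outcome is a pair $(r,y)$, where $r$ is an $a$-rule with $\alpha_r\le b$ and $y\in\beta_r+\mathrm{Out}(r,b-\alpha_r)$. Its weight is $\rho_r(x)\,p_r^{\,b-\alpha_r}(y-\beta_r;x)$. Right base outcomes use $b'$ and $x'$.
3. For each $\gamma=((r,y),(r',y'))\in\Gamma$ and each $j$, a set $S_{\gamma,j}\subseteq\mathrm{Out}(r,\tau_j)\times\mathrm{Out}(r',\tau'_j)$.

The scheme is *valid* on an algebraic set $W$ if two conditions hold at every $w\in W$.

- **(V1)** The vector $m(w)-(b,b')$ lies in the span of the blocks. Moreover, $\rho_r(x)=0$ for every $a$-rule with $\alpha_r\not\le b$, and likewise on the right.
- **(V2)** The set $\Gamma$ matches the weights of the base outcomes, and each $S_{\gamma,j}$ matches $p_r^{\tau_j}(\cdot\,;x)$ and $p_{r'}^{\tau'_j}(\cdot\,;x')$.

To say where a scheme leads, let $\bar p_{r,i}:=\sum_v p_{r,i}(v)\,v$ and put
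$$o_\gamma(w):=\Big(y+\sum_i(c_i-b_i)\,\bar p_{r,i}(x),\ \ y'+\sum_i(c'_i-b'_i)\,\bar p_{r',i}(x')\Big).$$
Let $U_\gamma\subseteq\mathbb C^{2d}$ be spanned by all differences of two elements of the same $S_{\gamma,j}$. The *target* of $\gamma$ at $w$ is the set of pairs with counts in $o_\gamma(w)+U_\gamma$ and with the same parameters as $w$.

**Definition 5.** A *certificate* for $E$ consists of finitely many algebraic sets whose union $Z$ contains $E$. For each of these sets $W$ and each action, it also contains a scheme that is valid on $W$ and whose targets at all points of $W$ lie in $Z$.

The following theorem is our main result.

**Theorem 6.** *Let $E$ be a set of pairs of admissible configurations of a polynomial population system. All pairs in $E$ are bisimilar if and only if $E$ has a certificate. If $E$ is effective, it is decidable whether given data form a certificate for $E$.*

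*Proof.* Every condition on a certificate says that finitely many computable polynomials vanish on $E$, on a set $W$, or on $W\times U_\gamma$. Hence certificates can be checked. We prove soundness here and completeness in Section IV.

Given a certificate, the polynomials $g$ with $g(x)=g(x')$ on $Z$ form an algebra containing $1$. By Proposition 3, it suffices to show that this algebra is closed under $\langle a\rangle$. Fix such a $g$, a point $w$ of one of the sets $W$, and the scheme for $W$ and $a$.

By (V1), $m(w)=(b,b')+\sum_j n_j(\tau_j,\tau'_j)$ with $n_j\in\mathbb C$. By (V2), there are functions $\pi$ on $\Gamma$ and $\pi_{\gamma,j}$ on $S_{\gamma,j}$ with the required marginals. Each $\pi_{\gamma,j}$ has total weight $1$. Let $(Y_\gamma,Y'_\gamma)$ be the formal vector with cumulant series
$$y\cdot\eta+y'\cdot\eta'+\sum_j n_j\log\sum_{(v,v')\in S_{\gamma,j}}\pi_{\gamma,j}(v,v')\,e^{v\cdot\eta+v'\cdot\eta'}.\tag{2}$$
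At $\eta'=0$ this equals $y\cdot\eta+\sum_i(c_i-b_i)\log\varphi_{r,i}(\eta)$, and the case $\eta=0$ is symmetric. Summing over base outcomes and using (1) and (V1), we get
$$\langle a\rangle g(x)-\langle a\rangle g(x')=\sum_{\gamma\in\Gamma}\pi(\gamma)\,\mathbb E\big[g(Y_\gamma,\theta)-g(Y'_\gamma,\theta')\big].$$

The linear part of (2) is $o_\gamma(w)\cdot(\eta,\eta')$. The higher-order part does not change when one element of $S_{\gamma,j}$ is subtracted from all elements of that set. It therefore differentiates only along $U_\gamma$. So each expectation is a combination of derivatives along $U_\gamma$, taken at $o_\gamma(w)$, of a polynomial that vanishes on $o_\gamma(w)+U_\gamma$. All these expectations are zero. ∎

Decidability now follows by running two semi-procedures, as in [1, Theorem 6]. Here one of them always halts.

**Theorem 7.** *Given a polynomial population system and an effective set $E$ of pairs of admissible configurations, it is decidable whether all pairs in $E$ are bisimilar. The algorithm returns either a certificate or a test that separates some pair in $E$.*

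*Proof.* One procedure enumerates and checks candidate certificates. The other enumerates tests $g$ and checks whether $g(x)-g(x')$ fails to vanish on $E$. By Theorem 6 and Proposition 3, exactly one of them succeeds. ∎

## IV. Completeness of the proof rule

### A. The identically distributed case

We begin with a special case that shows the two main ideas.

**Proposition 8.** *Let $X_n$ and $X'_n$ be sums of $n$ independent copies of random vectors $\xi$ and $\xi'$ in $\mathbb N^d$ with finite supports and rational probabilities. Let $F,F'$ be tuples of polynomials. Suppose $F(X_n)$ and $F'(X'_n)$ have the same law for infinitely many $n$. Then there is a coupling of $\xi$ and $\xi'$ whose independent copies give $F(X_n)=F'(X'_n)$ almost surely for all $n$.*

*Proof.* All mixed moments are polynomials in $n$, so the laws agree for every $n$. We claim that, for every $R$, the random tuples of polynomials
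$$F(s_1\xi_1+\dots+s_R\xi_R)\quad\text{and}\quad F'(s_1\xi'_1+\dots+s_R\xi'_R)\tag{3}$$
in the indeterminates $s_1,\dots,s_R$ have the same law.

Let $\kappa_\nu=(n_0+1)^\nu$, where $n_0$ bounds the degrees of $F$ and $F'$. For a large prime $\ell$, the substitution $s_\nu=\ell^{\kappa_\nu}$ is injective on the finitely many values of (3). Take $n=\sum_\nu\ell^{\kappa_\nu}$. The generating polynomial $P$ of $\xi$ satisfies
$$P(\zeta)^n\equiv\prod_\nu P\big(\zeta^{\ell^{\kappa_\nu}}\big)\pmod\ell,$$
and likewise for $\xi'$. Hence the two probabilities of any given value in (3) are congruent modulo every large prime. They are rational numbers, so they are equal.

Couple the two sequences so that the polynomials (3) coincide. By the law of large numbers, we can choose an outcome for each $R$ so that the two empirical distributions converge to the laws of $\xi$ and $\xi'$. Along a subsequence, the joint empirical distributions converge to a coupling. For large $R$ in this subsequence, every pair in the support of the coupling occurs in the chosen outcome with its own indeterminate. Thus $F(y)=F'(y')$ on the span of that support. ∎

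### B. The general case

In general the counts range over a nonlinear algebraic set, so their digits cannot be chosen freely. The probabilities also depend on the counts.

**Theorem 9 (Rigidity).** *Let $W$ be an irreducible algebraic set with a dense subset $\Omega$ of pairs of proper configurations. Let $a$ be an action and $F$ a finite tuple of polynomials. Suppose that, for each $(x,x')\in\Omega$, the $a$-successors of $x$ and of $x'$ give the same total weight to every value of $F$. Put*
$$Y:=\{(\tilde x,\tilde x'):F(\tilde x)=F(\tilde x'),\ x\to_a\tilde x,\ x'\to_a\tilde x'\text{ for some }(x,x')\in\Omega\}.$$
*Then some scheme for $a$ is valid on $W$ and has all its targets at points of $W$ in the closure of $Y$.*

*Proof of completeness in Theorem 6, given Theorem 9.* Consider the ideal generated by the polynomials $g(x)-g(x')$ for all tests $g$. Finitely many of these polynomials generate it. Let $F$ be the corresponding tuple of tests. By Proposition 3, two admissible configurations are bisimilar exactly when $F$ agrees on them.

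Let $Z$ be the closure of $\sim$, and apply Theorem 9 to each action and each irreducible component $W$ of $Z$, with $\Omega=W\cap{\sim}$. The set $Y$ consists of bisimilar pairs, so its closure lies in $Z$. The resulting schemes form a certificate for every subset of $\sim$. ∎

The rest of this section proves Theorem 9.

*Base and blocks.* Let $J$ be the set of indices $i\le 2d$ for which $m_i$ is not constant on $W$. For any bound $B$, the points of $\Omega$ with $m_i\le B$ for some $i\in J$ lie in finitely many proper algebraic subsets of $W$. Removing them from a dense subset of $\Omega$ therefore leaves a dense set. We use this repeatedly.

Choose the base $m^*=(b,b'):=m(w^*)$, where $w^*\in\Omega$ has all its $J$-counts larger than every entry of every $\alpha_r$. If $\alpha_r\not\le b$, the inequality fails in a constant coordinate. Then $\rho_r(x)$ vanishes on $\Omega$ by properness, and hence on $W$. The same holds on the right.

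Let $\Lambda\subseteq\mathbb Q^{2d}$ be the span of the vectors $m(w)-m^*$ for $w\in\Omega$. As blocks, take a finite generating set of the monoid $\Lambda\cap\mathbb N^{2d}$, which exists by Gordan's lemma. All vectors of $\Lambda$ vanish outside $J$, and one of them is positive on all of $J$. Hence the blocks span $\Lambda$, and (V1) holds.

*The functional $\Phi$.* Let $K=\mathbb Q(W)$ be the function field of $W$. A *term* $\sigma$ is an $a$-rule $r$ together with a side, left or right, such that $\alpha_r$ is at most that side's half of $m^*$. For a left term and $v\in K^{2d}$, put
$$\rho_\sigma:=\rho_r(x),\qquad \Psi^v_\sigma(\eta):=\sum_{i\le d}v_i\log\varphi_{r,i}(\eta;x).$$
For a right term, put $\rho_\sigma:=-\rho_r(x')$ and use $x'$ and the second half of $v$. Let $X_\sigma$ be the vector $X_r$ of (1), taken at $x$ or $x'$ accordingly.

On the $K$-algebra $\mathcal P:=\prod_\sigma K[y_1,\dots,y_d]$, define
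$$\Phi(f):=\sum_\sigma\rho_\sigma\,\mathbb E[f_\sigma(X_\sigma)]\in K.$$
Regard $F$ as a tuple in $\mathcal P$, equal to $F(y,\theta)$ on left terms and $F(y,\theta')$ on right terms. For every polynomial $G$, the function $\Phi(G(F))$ vanishes on $\Omega$ by hypothesis, so it is zero in $K$. By Zorn's lemma, we may fix a *maximal* $K$-subalgebra $\mathcal A\subseteq\ker\Phi$ containing $1$ and the entries of $F$.

### C. Expanding the counts in a prime base

Let $z$ be a tuple of coordinates of $w$ that forms a transcendence basis of $K$. Outside a proper algebraic subset, $W$ is smooth and $z$ is a system of local coordinates. Call $w\in\Omega$ *good* if it lies outside that subset, satisfies $m(w)\ge m^*$, and has a real tangent vector on which $dm_i>0$ for all $i\in J$.

**Lemma 10.** *The good points are dense in $W$.*

*Proof.* We may assume $J\ne\emptyset$. The smooth real points that have no such tangent vector form a semialgebraic set. It suffices to show that $\min_{i\in J}m_i$ is bounded on this set.

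Otherwise, semialgebraic choice [20] gives a semialgebraic curve in the set along which $m_i\to\infty$ for every $i\in J$. A semialgebraic function of one variable is eventually differentiable, with a derivative of constant sign [20]. So all these $m_i$ eventually have positive derivative along the curve. The velocity is then a tangent vector of the excluded kind, a contradiction. ∎

Let $f^1,\dots,f^R\in\mathcal A$, and let $w$ be a good point at which their coefficients are regular. Let $w(t)$ be an *arc* at $w$, that is, a solution of the equations of $W$ in $\mathbb Q[[t]]$ with $w(0)=w$. Write $m(w(t))=\sum_{\mu\ge0}m^{[\mu]}t^\mu$.

For each term, take independent formal vectors $X_{\sigma,0},X_{\sigma,1},\dots$ as follows. The first is $X_\sigma$ evaluated at $w$. For $\mu\ge1$, the vector $X_{\sigma,\mu}$ has cumulant series $\Psi_\sigma^{m^{[\mu]}}$, with the probabilities evaluated at $w$. Put
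$$H^\nu_\sigma(t):=f^\nu_\sigma\Big(w(t),\ \sum_{\mu\ge0}t^\mu X_{\sigma,\mu}\Big).$$

**Lemma 11.** *For every polynomial $G$ in finitely many coefficients of the series $H_\sigma=(H^1_\sigma,\dots,H^R_\sigma)$,*
$$\sum_\sigma\rho_\sigma(w)\,\mathbb E[G(H_\sigma)]=0.\tag{4}$$

*Proof.* Suppose $G$ involves only the coefficients of $t^0,\dots,t^N$.

*Step 1: reduction to natural digits.* The arc is determined by $z(t)=z(w)+\sum_{\mu\ge1} z^{[\mu]}t^\mu$, and the left side of (4) is a polynomial in $z^{[1]},\dots,z^{[N]}$. It suffices to treat a dense set of such tuples, with $z^{[\mu]}=0$ for $\mu>N$. Taylor's formula gives
$$m^{[\mu]}=dm\big(z^{[\mu]}\big)+Q_\mu\big(z^{[1]},\dots,z^{[\mu-1]}\big)\qquad(1\le\mu\le N),$$
where $Q_\mu$ is a polynomial map without constant term. The coordinates outside $J$ are zero.

Restrict the entries of $z^{[\mu]}$ to integer multiples of a common denominator of all these coefficients. Then $m^{[\mu]}$ is integral. For any choice of the earlier vectors, $m^{[\mu]}\ge0$ holds for all $z^{[\mu]}$ in a translate of the open cone $\{dm_i>0\text{ for }i\in J\}$. This cone is nonempty because $w$ is good, so the lattice points in the translate are dense. We may therefore assume $m^{[1]},\dots,m^{[N]}\in\mathbb N^{2d}$.

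Now $X_{\sigma,0},\dots,X_{\sigma,N}$ are given by finitely supported rational weights. The truncations $H_\sigma\bmod t^{N+1}$ take finitely many values $h=(h^1,\dots,h^R)$. After scaling the $f^\nu$, all these values have integer coefficients, of absolute value at most some $C$. Let $\Delta(h)$ be the sum over $\sigma$ of $\rho_\sigma(w)$ times the weight of the event that the truncation equals $h$. It suffices to prove $\Delta(h)=0$.

*Step 2: an $\ell$-adic point.* By the implicit function theorem for formal power series, only finitely many primes divide denominators in $w(t)$. So every sufficiently large prime $\ell>2C$ has the following properties:

- $w(t)$ and all the polynomials $\rho_r$ and $p_{r,i}(v)$ have $\ell$-integral coefficients;
- each coefficient of each $f^\nu$ is a quotient of $\ell$-integral polynomials whose denominator is an $\ell$-adic unit at $w$.

The series $\hat w:=w(\ell)$ converges in the $\ell$-adic integers $\mathbb Z_\ell$. It satisfies the equations of $W$, and $\hat w\equiv w\pmod\ell$.

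Consider the rational polynomial
$$\chi(u_1,\dots,u_R):=\prod_\nu\binom{u_\nu-h^\nu(\ell)-1}{\ell^{N+1}-1}.$$
It maps $\mathbb Z_\ell^R$ to $\mathbb Z_\ell$. By Lucas' theorem [23], its residue modulo $\ell$ is $1$ if $u\equiv h(\ell)\pmod{\ell^{N+1}}$, and $0$ otherwise. Since $\chi(f^1,\dots,f^R)\in\mathcal A$, the expression $\Phi(\chi(f^1,\dots,f^R))$ vanishes at $\hat w$.

In this expression, keep the weights, the probabilities and the coefficients of the $f^\nu$ at their values at $\hat w$. What remains is a polynomial over $\mathbb Q_\ell$ in the counts that multiply the series $\log\varphi_{r,i}$. It vanishes at $m(\hat w)$. As $\mathbb N$ is $\ell$-adically dense in $\mathbb Z_\ell$, continuity shows that its value lies in $\ell\mathbb Z_\ell$ at some vector
$$\tilde m=\sum_{\mu=0}^N\ell^\mu m^{[\mu]}+\ell^{N+1}m^+,\qquad m^+\in\mathbb N^{2d}.$$

*Step 3: reduction modulo $\ell$.* At $\tilde m$, the expectations are finite sums. Consider a left term with rule $r$; right terms are treated in the same way. Put $P_i(\zeta)=\sum_v p_{r,i}(v;\hat x)\zeta^v$, where $\hat x$ is the left half of $\hat w$. The weights in the sum are the coefficients of
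$$\zeta^{\beta_r}\prod_iP_i(\zeta)^{\tilde m_i-\alpha_{r,i}}\equiv\zeta^{\beta_r}\prod_i\Big[P_i(\zeta)^{m_i^{[0]}-\alpha_{r,i}}\prod_{\mu=1}^NP_i\big(\zeta^{\ell^\mu}\big)^{m_i^{[\mu]}}\Big]\cdot\prod_iP_i\big(\zeta^{\ell^{N+1}}\big)^{m_i^+}\pmod\ell .$$
Modulo $\ell$, the weights $\rho_\sigma$ and the coefficients of $P_i$ may be evaluated at $w$. The last product has total weight $1$ and shifts $y$ by multiples of $\ell^{N+1}$. It therefore has no effect on $\chi(f_\sigma(\hat w,y))$ modulo $\ell$.

The remaining factors describe $y=\sum_{\mu\le N}\ell^\mu X_{\sigma,\mu}$. At this point, $f_\sigma(\hat w,y)$ is congruent modulo $\ell^{N+1}$ to the truncation of $H_\sigma$ evaluated at $t=\ell$. Because $\ell>2C$, distinct truncations have distinct values modulo $\ell^{N+1}$.

Consequently $\Delta(h)\equiv0\pmod\ell$. The rational number $\Delta(h)$ does not depend on $\ell$, and the congruence holds for all large primes. Hence $\Delta(h)=0$. ∎

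### D. Separating the blocks

Let $\Psi^v_{\sigma,k}$ be the homogeneous part of degree $k$ of $\Psi^v_\sigma$. Define commuting $K$-linear operators on $\mathcal P$ by
$$(L_k^vf)_\sigma:=\Psi^v_{\sigma,k}(\partial)f_\sigma .$$

**Lemma 12.** *If $k\ge2$ and $v$ lies in the $K$-span of $\Lambda$, then $L_k^v\mathcal A\subseteq\mathcal A$.*

*Proof.* Let $D$ be a rational linear combination of the derivations $\partial/\partial z_i$ of $K$, and put $m^{[\mu]}:=D^\mu m/\mu!$. Let $D$ act on $\mathcal P$ coefficientwise. Consider the series of operators
$$\Theta(u,s):=\exp\Big(\sum_{\mu\ge1}\sum_{k\ge1}u^\mu s^{\mu(k-1)}L_k^{m^{[\mu]}}\Big)\,e^{uD}=\sum_{A,B\ge0}u^As^B\,\Theta_{A,B}.$$

*Step 1: every $\Theta_{A,B}$ preserves $\mathcal A$.* The operator $\Theta_{0,0}$ is the identity. By maximality of $\mathcal A$, it suffices to show that
$$\Phi\Big(\prod_{\nu=1}^R\Theta_{A_\nu,B_\nu}f^\nu\Big)=0\qquad\text{for all }f^1,\dots,f^R\in\mathcal A.\tag{5}$$
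By Lemma 10, it is enough to check this at good points $w$ where the coefficients of the $f^\nu$ are regular.

Put $N_\nu=A_\nu+B_\nu$ and take $N\ge\max(1,N_1,\dots,N_R)$. Let $\kappa_\nu=M+(N+1)^\nu$ with an integer $M>N(N+1)^R$. For $n\le N$, the only way to write $n\kappa_\nu$ as a sum of $\kappa$'s is to use $n$ copies of $\kappa_\nu$. Indeed, the size of $M$ fixes the number of summands, and uniqueness of expansions in base $N+1$ then fixes the summands themselves.

Let $w_D(u)$ be the arc at $w$ obtained by applying $e^{uD}$ to the coordinates. For rational $\lambda_1,\dots,\lambda_R$, apply Lemma 11 to the arc $w_D(\sum_\nu\lambda_\nu t^{\kappa_\nu})$. Take for $G$ the product, over $\nu$, of the coefficient of $t^{N_\nu\kappa_\nu}$ in $H^\nu$.

The only nonzero coefficients of this arc occur at positions that are sums of $\kappa$'s. By the uniqueness above, the $\nu$th factor of $G$ therefore involves only $X_{\sigma,0}$ and the positions $\mu\kappa_\nu$ with $1\le\mu\le N_\nu$. At these positions the arc agrees with $w_D(\lambda_\nu t^{\kappa_\nu})$. Different factors use disjoint positions, so they are independent given $X_{\sigma,0}$.

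Write $s=t^{\kappa_\nu}$. The vector $s^\mu X_{\sigma,\mu\kappa_\nu}$ has cumulant series $\sum_k\lambda_\nu^\mu s^{\mu k}\Psi_{\sigma,k}^{m^{[\mu]}}$. Hence the expectation of the $\nu$th factor, given $X_{\sigma,0}=y$, is the coefficient of $s^{N_\nu}$ in $(\Theta(\lambda_\nu s,s)f^\nu)_\sigma(w,y)$.

Equation (4) is now a polynomial identity in the $\lambda_\nu$. Its coefficient of $\prod_\nu\lambda_\nu^{A_\nu}$ is (5) evaluated at $w$.

*Step 2: taking a logarithm.* Let $\mathcal R$ be the $\mathbb Q$-algebra of $\mathbb Q$-linear operators on $\mathcal P$ that preserve $\mathcal A$. We have $\Theta(u,s)=e^{\Xi}\,\Theta(u,0)$, where
$$\Xi=\sum_{\mu\ge1}\sum_{k\ge2}u^\mu s^{\mu(k-1)}L_k^{m^{[\mu]}}.$$
Both $\Theta(u,s)$ and $\Theta(u,0)$ lie in $\mathcal R[[u,s]]$ and have constant term $1$. So $e^\Xi$, and then $\Xi=\log e^\Xi$, also lie in $\mathcal R[[u,s]]$. Distinct pairs $(\mu,k)$ give distinct monomials. Thus $L_k^{m^{[\mu]}}\in\mathcal R$ for all $\mu\ge1$ and $k\ge2$.

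*Step 3: the derivatives of $m$ span $\Lambda$.* As $D$ and $\mu\ge1$ vary, the vectors $m^{[\mu]}$ span over $K$ the same space $V$ as all partial derivatives of $m$ of positive order. Since $L^v_k$ is $K$-linear in $v$, it preserves $\mathcal A$ for all $v\in V$. It remains to show $\Lambda\subseteq V$.

The space $V$ is closed under each $\partial/\partial z_i$. A derivative of a vector in its reduced echelon basis lies in $V$ and vanishes at all pivots, so it is zero. An element of $K$ whose partial derivatives all vanish is algebraic over $\mathbb Q$. It is then rational, because it takes a rational value at some point of $\Omega$. Thus $V$ has a rational basis.

If a rational linear form annihilates $V$, then its value on $m$ has zero derivatives and is constant on $W$. The form therefore annihilates $\Lambda$. This gives $\Lambda\subseteq V$. ∎

We can now recover the analogue of (3). Fix $w\in\Omega$ with $m_i(w)>m_i^*$ for all $i\in J$, and fix a list $j_1,\dots,j_R$ of block indices.

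The *left experiment* first draws a base outcome $(r,y)$ according to its weight. It then draws independent vectors $v_\nu$ with laws $p_r^{\tau_{j_\nu}}(\cdot\,;x)$ and means $\bar v_\nu$. Its output is the tuple of polynomials
$$F\Big(y+\sum_i(c_i-b_i)\,\bar p_{r,i}(x)+\sum_{\nu=1}^Rs_\nu(v_\nu-\bar v_\nu),\ \theta\Big)\tag{6}$$
in $s_1,\dots,s_R$. The *right experiment* is symmetric. By properness and the choice of $w$, all weights used by rules of nonzero weight are nonnegative.

**Lemma 13.** *The two experiments give the same weight to every output.*

*Proof.* For $s\in\mathbb Q^R$, consider
$$T_s:=\exp\sum_{k\ge2}\Big(-L_k^{m-m^*}+\sum_\nu s_\nu^k\,L_k^{(\tau_{j_\nu},\tau'_{j_\nu})}\Big).$$
This acts on each element of $\mathcal P$ as a finite sum, so it preserves $\mathcal A$ by Lemma 12. Hence $\Phi(T_sG(F))=0$ for every polynomial $G$. This expression is polynomial in $w$ and $s$, so it vanishes at our point $w$ for all real $s$.

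Applying $T_s$ removes from $X_\sigma$ the cumulants of order at least two of all processes outside the base, and keeps their mean. It then adds the centered blocks, scaled by $s_\nu$. Thus $\Phi(T_sG(F))$ is the difference between the two experiments of the weighted sum of $G$ over the outputs evaluated at $s$.

Finitely supported measures with equal moments coincide. Choosing $s$ algebraically independent over $\mathbb Q$ makes the value of (6) determine the polynomials themselves. ∎

### E. Constructing the scheme

*Proof of Theorem 9.* The base and blocks are already fixed and satisfy (V1).

*A scheme at one point.* Fix $w$ as in Lemma 13. The two experiments have the same total weight. If it is zero, take $\Gamma=\emptyset$. Otherwise normalize it to $1$, list every block $N$ times, and couple the experiments so that their outputs coincide.

By the weak law of large numbers, there are $\varepsilon_N\to0$ with the following property. With probability at least $1-\varepsilon_N$, on both sides and for each block, the empirical distribution of the $N$ draws is within $\varepsilon_N$ of their law under the chosen rule. Call such an outcome *typical*.

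Pass to a subsequence along which the joint law of the two base outcomes converges, and let $\Gamma$ be the support of the limit. For each $\gamma\in\Gamma$ and each large $N$ in the subsequence, choose a typical outcome of positive probability with base pair $\gamma$. Along a further subsequence, its joint empirical distribution for block $j$ converges to a coupling $\pi_{\gamma,j}$ of $p_r^{\tau_j}(\cdot\,;x)$ and $p_{r'}^{\tau'_j}(\cdot\,;x')$. Let $S_{\gamma,j}$ be the support of this coupling.

For large $N$, every pair in every $S_{\gamma,j}$ occurs in the chosen outcome with its own indeterminate. Since the two outputs coincide, $F$ agrees on the two sides throughout the affine space through $o_\gamma(w)$ spanned by the centered pairs. This space contains $o_\gamma(w)+U_\gamma$. The scheme therefore has three properties at $w$:

1. condition (V2) holds;
2. all outcomes occurring in $\Gamma$ and in the sets $S_{\gamma,j}$ have positive weight;
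3. $F$ agrees on the two sides of every pair in every target.

*One scheme for all of $W$.* There are only finitely many schemes with the given base and blocks. As $W$ is irreducible, one of them has these three properties on a dense set $\Omega'\subseteq\Omega$. Condition (V2) consists of polynomial equations, so this scheme is valid on $W$.

*The targets.* Let $g$ be a polynomial of degree at most $n_0$ that vanishes on $Y$, and fix $\gamma=((r,y),(r',y'))\in\Gamma$. Take $w\in\Omega'$ with sufficiently large $J$-counts. After subtracting $n_0|S_{\gamma,j}|$ copies of each block from $m(w)-m^*$, we still have a vector of $\Lambda\cap\mathbb N^{2d}$. Hence
$$m(w)=m^*+\sum_jn_j(\tau_j,\tau'_j)\quad\text{with integers }n_j\ge n_0|S_{\gamma,j}|.$$

Fix $v_j^0\in S_{\gamma,j}$. For integers $0\le k_{j,v}\le n_0$, consider the count pair
$$(y,y')+\sum_j\Big(n_jv_j^0+\sum_{v\in S_{\gamma,j}}k_{j,v}\,(v-v_j^0)\Big).\tag{7}$$
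It is the base pair plus $n_j$ elements of each $S_{\gamma,j}$, so by property 2 it is a pair of $a$-successors of $w$. It also lies in $o_\gamma(w)+U_\gamma$. Indeed, $o_\gamma(w)$ equals $(y,y')$ plus $n_j$ times the mean of $\pi_{\gamma,j}$, summed over $j$, and that mean lies in $v_j^0+U_\gamma$. By property 3, the pair (7) belongs to $Y$.

Thus $g$, as a polynomial in the $k_{j,v}$, vanishes on a grid with $n_0+1$ points in each direction. It therefore vanishes on the whole target at $w$. Such points $w$ are dense and $o_\gamma$ is polynomial, so $g$ vanishes on the target at every point of $W$. All targets therefore lie in the closure of $Y$. ∎

## V. Anonymity verification

### A. Proving anonymity

Suppose the WTS is a Markov decision process, so that the total weight of each action is $0$ or $1$. By [1, Section V-A], bisimilar configurations induce the same trace distribution under every adversary that chooses actions from the observed trace alone.

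Let $E$ be an effective set of pairs of admissible initial configurations that ought to be indistinguishable. A certificate for $E$ proves anonymity for all these pairs, and Theorem 7 finds a certificate whenever the pairs are bisimilar.

A negative answer shows that no bisimulation contains $E$. It need not give an attack on traces, since products in a test correspond to experiments on copies of a configuration [3]. We do not decide trace equivalence.

### B. Limitations

**Proposition 14.** *For admissible configurations of polynomial population systems:*

1. *No primitive recursive algorithm decides whether two configurations are bisimilar.*
2. *That problem becomes undecidable if weights may contain emptiness tests $[c_i=0]$.*
3. *It is undecidable whether a semilinear set contains at least one bisimilar pair.*

*Proof.* Coverability in reset Petri nets is not primitive recursive [22]. Give each transition of such a net its own action and a rule with its input and output vectors. The weight is $\prod_i\binom{c_i}{\alpha_{r,i}}$. Remaining processes vanish in the reset places and stay unchanged elsewhere. For the marking $u$ to be covered, add an action of weight $\theta\prod_i\binom{c_i}{u_i}$ that changes nothing. Every action has at most one successor, so $(c,0)\sim(c,1)$ exactly when $u$ cannot be covered from $c$. This proves the first claim.

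With emptiness tests, the same construction encodes the halting problem of two-counter machines.

For the last claim, write an integer polynomial as $g^+-g^-$, where both parts have nonnegative coefficients. Take one rule that changes nothing and has weight $\theta g^+(c)+(1-\theta)g^-(c)$. Then $(c,1)\sim(c,0)$ exactly when $c$ is a root. The claim follows from the undecidability of Hilbert's tenth problem. ∎

## VI. Case studies

*a) Anonymous summation.* The protocol of Section I has participant states $u_0,u_1,u_2$ and message states $0,1$. Put $\psi_1=(1-\theta)\zeta_1+\theta\zeta_0$ and $\psi_0=\theta\zeta_1+(1-\theta)\zeta_0$. On submission, a participant in state $u_i$ has generating polynomial $\psi_1^i\psi_0^{2-i}$, and messages stay unchanged. Two further actions change nothing and have the two message counts as their weights.

Let $W$ say that the two sides have the same $\theta$, number of participants, sum of secrets, and pool. Take base $0$, the five blocks $(\mathbf e_i,\mathbf e_i)$, and the block $(\mathbf e_{u_0}+\mathbf e_{u_2},\,2\mathbf e_{u_1})$. Both halves of the last block have generating polynomial $\psi_0^2\psi_1^2$. Matching equal outcomes thus gives a valid scheme for submission, with targets in $W$. The other two actions leave each pair fixed. This certificate covers every $n$ and every rational $\theta\in[0,1]$.

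*b) A coupling that depends on the base.* On the left, $n+1$ processes toss fair coins. On the right, $n$ processes toss fair coins and one always shows heads. Afterwards, only the rate $c_Hc_T$ at which opposite coins meet is observable.

Take the extra process on each side as the base, and one tossing process on each side as the block. If the left base process shows heads, match the other coins identically. If it shows tails, match them oppositely. The resulting counts are equal or swapped, so the two systems are bisimilar for all $n$.

*c) A nonlinear certificate.* Under one action, every process in state $A$ splits into two and every process in state $B$ splits into four. A second action changes nothing and has weight $\theta c_A^2+(1-\theta)c_B$. From the counts $(1,1)$, the configurations with $\theta=1$ and $\theta=0$ are bisimilar, as certified by the equations $c=c'$, $c_B=c_A^2$, $\theta=1$ and $\theta'=0$.

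No finite union of affine subspaces suffices. One subspace would contain three of the reachable pairs, hence the whole plane they span, on which the two weights are not identically equal.

## VII. Related work

*a) Anonymity.* The closest work is that of Hong et al. [1], [2], from which we take the verification problem and the separation of proof checking from proof search. The two classes of systems are incomparable. Regular systems can describe rings and ordered announcements, as in the dining cryptographers protocol, whereas our configurations record only counts. Our systems allow unbounded branching and probabilities that depend on the population, and they have a complete proof rule.

*b) Coupling.* Matching successor distributions through weight functions goes back to Jonsson and Larsen [18]. Albarghouthi and Hsu [17] synthesize coupling proofs for programs, and Hong et al. compare those proofs with bisimulation. Theorem 6 shows that, for polynomial population systems, couplings of a finite base and finitely many kinds of blocks capture all of bisimilarity. Our matchings may split the weight of an outcome, so they are more general than one-to-one couplings.

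*c) Bisimulation.* Decidability is known for probabilistic basic process algebras and basic parallel processes [5], and for probabilistic pushdown automata [6]. Cardelli et al. [7] compute the coarsest lumping of a mass-action network that is induced by a partition of its species. Clemente [8] decides multiplicity equivalence of weighted basic parallel processes. In all these models, one step changes a bounded part of the configuration. Colcombet, Fijalkow and Ohlmann [15] do study simultaneous independent moves, but for almost-sure control. To our knowledge, Theorem 7 is the first decision procedure for parameterized bisimilarity of interacting populations in which unboundedly many processes toss coins in one step.

*d) Algebraic methods.* Hilbert's basis theorem is an established tool for program invariants [11], polynomial automata [9], and polynomial differential equations [10]. Markov processes that preserve polynomials are studied in [24]. The use of Lucas congruences for infinitely many primes to obtain a conclusion in characteristic zero appears in the work of Adamczewski, Bell and Delaygue [26] on algebraic independence. The new ingredient here is Theorem 9, which uses such congruences to extract finite couplings from equalities of distributions.

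## VIII. Conclusion

For polynomial population systems, every set of bisimilar admissible pairs has a finite coupling certificate, and bisimilarity of all pairs in an effective set of admissible pairs is decidable. The result needs finitely many outcomes per process and polynomial weights. It needs neither bounded branching nor a fixed population size.

Our algorithm enumerates certificates and has not been implemented. A natural next step is to infer the algebraic sets and blocks from small instances, as Hong et al. do for automata. Upper complexity bounds remain open, as does the case of rounds in which all processes are paired by a random perfect matching, where the individual choices are no longer independent.

## References

[1] C.-D. Hong, A. W. Lin, P. Rümmer, and R. Majumdar, "Probabilistic bisimulation for parameterized anonymity and uniformity verification," arXiv:2505.09963, 2025.

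[2] C.-D. Hong, A. W. Lin, R. Majumdar, and P. Rümmer, "Probabilistic bisimulation for parameterized systems," *CAV*, 2019.

[3] K. G. Larsen and A. Skou, "Bisimulation through probabilistic testing," *Inf. Comput.*, vol. 94, 1991.

[4] P. Jančar, "Undecidability of bisimilarity for Petri nets and some related problems," *Theor. Comput. Sci.*, vol. 148, 1995.

[5] T. Brázdil, A. Kučera, and O. Stražovský, "Deciding probabilistic bisimilarity over infinite-state probabilistic systems," *Acta Inform.*, vol. 45, 2008.

[6] V. Forejt, P. Jančar, S. Kiefer, and J. Worrell, "Game characterization of probabilistic bisimilarity, and applications to pushdown automata," *Log. Methods Comput. Sci.*, vol. 14, 2018.

[7] L. Cardelli, I. C. Perez-Verona, M. Tribastone, M. Tschaikowski, A. Vandin, and T. Waizmann, "Exact maximal reduction of stochastic reaction networks by species lumping," arXiv:2101.03342, 2021.

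[8] L. Clemente, "Weighted basic parallel processes and combinatorial enumeration," *CONCUR*, 2024.

[9] M. Benedikt, T. Duff, A. Sharad, and J. Worrell, "Polynomial automata: Zeroness and applications," *LICS*, 2017.

[10] M. Boreale, "Algebra, coalgebra, and minimization in polynomial differential equations," arXiv:1710.08350, 2017.

[11] M. Müller-Olm and H. Seidl, "Computing polynomial program invariants," *Inf. Process. Lett.*, vol. 91, 2004.

[12] D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta, "Computation in networks of passively mobile finite-state sensors," *Distrib. Comput.*, vol. 18, 2006.

[13] L. Becchetti, A. Clementi, and E. Natale, "Consensus dynamics: An overview," *SIGACT News*, vol. 51, 2020.

[14] J. Esparza, A. Finkel, and R. Mayr, "On the verification of broadcast protocols," *LICS*, 1999.

[15] T. Colcombet, N. Fijalkow, and P. Ohlmann, "Controlling a random population," *Log. Methods Comput. Sci.*, vol. 17, 2021.

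[16] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," *EUROCRYPT*, 2019.

[17] A. Albarghouthi and J. Hsu, "Constraint-based synthesis of coupling proofs," *CAV*, 2018.

[18] B. Jonsson and K. G. Larsen, "Specification and refinement of probabilistic processes," *LICS*, 1991.

[19] D. Cox, J. Little, and D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed. Springer, 2015.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[21] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[22] P. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," *MFCS*, 2010.

[23] É. Lucas, "Théorie des fonctions numériques simplement périodiques," *Amer. J. Math.*, vol. 1, 1878.

[24] C. Cuchiero, M. Keller-Ressel, and J. Teichmann, "Polynomial processes and their applications to mathematical finance," *Finance Stoch.*, vol. 16, 2012.

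[25] F. van Breugel, M. Mislove, J. Ouaknine, and J. Worrell, "Domain theory, testing and simulation for labelled Markov processes," *Theor. Comput. Sci.*, vol. 333, 2005.

[26] B. Adamczewski, J. P. Bell, and É. Delaygue, "Algebraic independence of G-functions and congruences 'à la Lucas'," *Ann. Sci. Éc. Norm. Supér.*, vol. 52, 2019.
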